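\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,epigraph}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rx}{\rho_{u\xi^*}}
\newcommand{\rz}{\rho_{u\zeta}}

\begin{document}

\title{The Coherence and Content of Probabilistic Identification Beliefs in Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear model with a mis-measured, endogenous treatment and a possibly invalid instrument, the data confine the three parameters that measure these problems to a surface. DiTraglia and Garc\'ia-Jimeno use this fact to check whether three intervals are compatible. We ask when three \emph{probability distributions}, elicited one at a time, are compatible, and what they imply about the causal effect. For uniform beliefs with widths of order $\delta$ we give asymptotically sharp conditions. The widths must obey a triangle inequality, and the center of the third belief must lie in a window of order $\delta^3$, where the interval check allows order $\delta$. The length of the window is proportional to a web curvature, which vanishes identically if and only if the instrumental variables (IV) and reverse regression estimands agree. Although the third parameter is a function of the other two, its distribution generically narrows the range of posterior means from order $\delta^2$ to order $\delta^4$. Finally, beliefs of any width determine the geometric mean of the absolute IV bias exactly. Apart from two sign probabilities, they generically determine the expectation of no other function of the causal effect.
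\end{abstract}

\epigraph{\itshape ``\ldots our statements about the external world face the tribunal of sense experience not individually but only as a corporate body.''}{--- W.~V.~Quine, \emph{Two Dogmas of Empiricism}}

\section{Introduction}

Applied researchers tend to discuss threats to identification one at a time. They may have a view on how noisy the treatment variable is, another on the strength of selection, and a third on how badly the exclusion restriction might fail. With some effort each view can be expressed as a probability distribution. Few researchers could say how the three are correlated.

This would be a familiar problem of unknown dependence if the three threats could vary freely, but they cannot. Consider the model
\begin{equation}\label{eq:model}
y=\beta T^*+\mathbf{x}'\boldsymbol\gamma+u,\qquad T^*=\pi z+\mathbf{x}'\boldsymbol\eta+v,\qquad T=T^*+w,
\end{equation}
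in which the treatment $T^*$ is observed with error $w$, and both $T^*$ and the instrument $z$ may be correlated with $u$. \citet{DG}, henceforth DG, show that measurement error, endogeneity and instrument invalidity must lie on a two-dimensional surface determined by the data. Motivated by the concern of \citet{TK} that probability judgments should fit a person's whole web of beliefs, they elicit intervals and check whether the resulting box meets the surface. To make probability statements about $\beta$, they then supply a joint prior.

We return to the probability judgments themselves. When is there a distribution on the surface with three given marginals? And if there is one, how much do the marginals alone say about $\beta$?

Counting dimensions is a poor guide to either question. Three point beliefs must satisfy an equation, but three diffuse beliefs generically satisfy none (Theorem~\ref{thm:open}). They are nevertheless constrained far more tightly than intervals are. If the beliefs are uniform with widths of order $\delta$, the center of the third has only order $\delta^3$ of freedom, and we characterize the constant (Theorem~\ref{thm:window}). A dimension count also suggests that the third belief is redundant. In fact it reveals most of what matters about the dependence between the other two. The range of posterior means for $\beta$ is generically of order $\delta$ given intervals, $\delta^2$ given two marginals, and $\delta^4$ given all three (Theorem~\ref{thm:mean}). One summary, the geometric mean of the absolute IV bias, is determined exactly, and it is essentially the only one (Theorem~\ref{thm:class}).

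This paper relates to Bayesian inference under partial identification, where the prior on the identified set is never revised \citep{Poirier,MS}. \citet{GK} allow all such priors, and \citet{GKU} allow a neighborhood of a benchmark. Classes of priors with fixed marginals go back at least to \citet{LWW}, and \citet{PR} reconcile priors on the inputs and outputs of a deterministic model by pooling them. We fix more marginals than there are dimensions, so our class can be empty, and it is unusually informative when it is not.

Existence of a measure with given marginals and support has an abstract dual characterization \citep{Strassen}, and \citet{Jiang} give an iterative method for constructing measures with several prescribed push-forwards. The closest explicit results concern planes, under the name of joint mixability \citep{GR,WW}. On a plane, three uniform distributions are compatible exactly when their centers lie on the plane and their widths satisfy a triangle inequality. \citet{GZ} treat a surface that becomes a plane after taking logarithms. Our surface generically cannot be flattened by transforming each coordinate, and Theorem~\ref{thm:window} shows what then replaces the condition on the centers. Its second-order term is the usual displacement of a mean from a curved constraint, studied recently by \citet{HK}. The third-order window is, to our knowledge, new.

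Our main tools come from web geometry, the study of several families of level curves on a surface \citep{BB,PP}. The curvature, its local normal form, and Abel's method of eliminating unknown functions by differentiation are classical; see also \citet{GL} and \citet[Section 3]{Christ}. The role of additive functions when marginals are known is familiar from \citet{BRW}.

Section~\ref{sec:setup} describes the identified set. Section~\ref{sec:coherence} studies coherence and Section~\ref{sec:beta} inference for $\beta$. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Beliefs on the Identified Set}\label{sec:setup}

\subsection{Model and Definitions}

In \eqref{eq:model}, $\mathbf{x}$ contains a constant and is uncorrelated with $u$, $v$ is a projection error, $w$ is uncorrelated with $(T^*,u,z,\mathbf{x})$, and the support of $T^*$ is unrestricted. Let $\varepsilon,\xi,\zeta,\xi^*$ be the residuals from projecting $y,T,z,T^*$ on $\mathbf{x}$, and suppose that $(u,v,\zeta)$ has a positive definite covariance matrix. Write $\Sigma=(s_{ij})$ for the covariance matrix of $(\varepsilon,\xi,\zeta)$ and $r_{ij}$ for the corresponding correlations. We maintain the following throughout.

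\begin{assump}
$\Sigma$ is positive definite, $r_{12}>0$, and $r_{13}r_{23}\neq0$.
\end{assump}

Thus the OLS, reduced form and first stage slopes are non-zero. The sign of $r_{12}$ is a normalization. Beliefs concern
\[
\theta=(\theta_1,\theta_2,\theta_3)=(\kappa,\rx,\rz)=\left(\frac{\mathrm{Var}(\xi^*)}{\mathrm{Var}(\xi)},\ \mathrm{Cor}(u,\xi^*),\ \mathrm{Cor}(u,\zeta)\right).
\]
DG (Section 2.3 and its proofs) show that the sharp identified set $\Theta$ is the graph of
\[
\rz=F(\kappa,\rx)\equiv\frac{r_{23}\rx}{\sqrt\kappa}-(r_{12}r_{23}-r_{13}\kappa)\left[\frac{1-\rx^2}{\kappa(\kappa-r_{12}^2)}\right]^{1/2}
\]
over $(L,1]\times(-1,1)$, where $L=r_{12}^2+(r_{23}-r_{12}r_{13})^2/(1-r_{13}^2)$. At each point of $\Theta$,
\begin{equation}\label{eq:DG}
\sigma_u^2=\frac{s_{11}(\kappa-r_{12}^2)}{\kappa(1-\rx^2)},\qquad \beta=\frac{s_{13}-\rz\sigma_u\sqrt{s_{33}}}{s_{23}}.
\end{equation}
We use $(\theta_1,\theta_2)$ as coordinates on $\Theta$, and write $F_i$, $F_{ij}$ for partial derivatives.

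\begin{defn}
A \emph{belief system} is a triple $\mu=(\mu_1,\mu_2,\mu_3)$ of distributions on the line. Let $\Pi(\mu)$ be the set of probability measures on $\Theta$ under which $\theta_i\sim\mu_i$ for each $i$. We call $\mu$ \emph{coherent} if $\Pi(\mu)\neq\varnothing$. We call it \emph{diffuse on} $U$, a non-empty connected open subset of the interior of $\Theta$, if some $P\in\Pi(\mu)$ is bounded below by a measure with a positive continuous density on $U$.
\end{defn}

The marginals of DG's uniform reference prior on a rectangle, for example, are diffuse. We hold $\Sigma$ fixed. Our results therefore concern the conditional prior given the reduced form, which is also the conditional posterior.

\subsection{A Scale-Free Parameterization}

Let $\beta_{IV}=s_{13}/s_{23}$ and $\beta_R=s_{11}/s_{12}$ be the IV and reverse regression estimands. Define
\[
b=\frac{\beta_{IV}}{\beta_R}=\frac{r_{12}r_{13}}{r_{23}},\qquad B=\frac{\beta}{\beta_R},\qquad K=\frac{\kappa}{r_{12}^2},\qquad Z=\frac{r_{12}\rz}{r_{23}},\qquad V=\frac{\sigma_u^2}{s_{11}},
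\]
together with $s=\sqrt{K-1}>0$, $t=\rx/(1-\rx^2)^{1/2}$ and $m=bs+(b-1)/s$. Substituting,
\begin{equation}\label{eq:param}
B=\frac{1-st}{K},\quad V=1-2B+KB^2=\frac{s^2(1+t^2)}{K},\quad Z=\frac{b-B}{\sqrt V}=\frac{t+m}{\sqrt{K(1+t^2)}}.
\end{equation}
The data enter these equations only through $b\ne0$.

Call a point \emph{regular} if $F_1F_2\neq0$, so that any two of the three parameters are local coordinates. At such a point the Blaschke curvature of the three families of level curves is
\[
C=\frac{1}{F_1F_2}\,\frac{\partial^2}{\partial\theta_1\partial\theta_2}\log\left|\frac{F_1}{F_2}\right|.
\]
Call a regular point \emph{curved} if $C\neq0$.

\begin{lem}\label{lem:geometry}
If $b=1$, the regular points are those with $\beta\neq0$, and none is curved. If $b\neq1$, all but finitely many points on each level set of $\kappa$ or $\beta$ are curved, and each level set of $\rx$ or $\rz$ is a smooth curve on which all but finitely many points are regular.
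\end{lem}

\section{Coherence}\label{sec:coherence}

\subsection{Exact Restrictions}

We begin with a necessary condition that is easy to compute. Let $\alpha=[b^2+(b-1)^2/s^2]^{1/2}$. Like $m$, this is a function of $\kappa$ alone.

\begin{pro}\label{pro:angle}
Suppose that $\mu_1$ and $\mu_2$ are concentrated on the sides of a rectangle on which $mt\le1$. Then under every $P\in\Pi(\mu)$,
\begin{equation}\label{eq:angle}
\E[\arcsin\rx]+\E[\arctan m]=\E[\arcsin(Z/\alpha)].
\end{equation}
When $b=1$, the condition $mt\le1$ means $\beta\geq0$, and \eqref{eq:angle} becomes
\[
\E[\arcsin\rx]+\E[\arccos(r_{12}/\sqrt\kappa)]=\E[\arcsin(\rz/r_{13})].
\]
\end{pro}

When IV and reverse regression agree, then, the marginals obey an exact equation. Otherwise the right side of \eqref{eq:angle} depends on the joint distribution, and replacing $\alpha$ by its extreme values gives two inequalities. No other choice of functions would restore an equation.

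\begin{thm}\label{thm:open}
Suppose that $b\neq1$ and $\mu$ is diffuse on $U$. Let $I_i\subset\theta_i(U)$ be compact intervals. There is an $\epsilon>0$ with the following property. If $e_1,e_2,e_3$ are measurable functions such that $e_i$ vanishes off $I_i$, $\int e_i=0$ and $|e_i|\le\epsilon$, then adding the density $e_i$ to each $\mu_i$ yields a coherent belief system.
\end{thm}

In particular, a researcher may slightly revise her belief about the instrument while leaving her other two beliefs exactly as they were. We now measure how much room she has.

\subsection{The Case of Uniform Beliefs}

The simplest probabilistic reading of three intervals is as three uniform distributions. Fix a regular interior point $\theta^0$, at which $C$ and all derivatives of $F$ are evaluated in this subsection, and fix $h_1,h_2,h_3>0$. Put
\[
\ell_1=|F_1|h_1,\quad \ell_2=|F_2|h_2,\quad \ell_3=h_3,\quad
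\nu_0=\frac16\left[F_{11}h_1^2+F_{22}h_2^2+\frac{F_{12}}{F_1F_2}(\ell_3^2-\ell_1^2-\ell_2^2)\right].
\]
The $\ell_i$ are the half-widths expressed in units of instrument invalidity. Consider uniform beliefs on the intervals
\[
\theta_1^0\pm\delta h_1,\qquad \theta_2^0\pm\delta h_2,\qquad (\theta_3^0+\delta^2\nu_0+\delta^3\nu)\pm\delta h_3,
\]
and let $\mathcal N_\delta$ be the set of $\nu\in\mathbb R$ for which they are coherent. Let $\mathcal U_i$ be the uniform distribution on $[-\ell_i,\ell_i]$, and define
\[
J=\max\big\{\E[X_1X_2(X_1-X_2)]:\ X_1\sim\mathcal U_1,\ X_2\sim\mathcal U_2,\ X_1+X_2\sim\mathcal U_3\big\}.
\]
This is the value of a linear program that involves only the three widths.

\begin{thm}\label{thm:window}
\mbox{}
\begin{enumerate}
\item[(i)] If one $\ell_i$ exceeds the sum of the other two, $\mathcal N_\delta$ is empty for all small $\delta$.
\item[(ii)] If each $\ell_i$ is less than the sum of the other two, then $0<J<\infty$. For every $\epsilon>0$ and all sufficiently small $\delta$,
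\[
\big\{\nu:|\nu|\le\tfrac14|C|J-\epsilon\big\}\ \subseteq\ \mathcal N_\delta\ \subseteq\ \big\{\nu:|\nu|\le\tfrac14|C|J+\epsilon\big\}.
\]
\end{enumerate}
\end{thm}

Part (i) says that a researcher cannot be much less sure about one threat than about the other two. Part (ii) says that at a curved point the coherent centers fill a window of asymptotic length $|C|J\delta^3/2$. By comparison, the box meets $\Theta$ for a range of centers of asymptotic length $2(\ell_1+\ell_2+\ell_3)\delta$. Almost all narrow uniform beliefs that pass the interval check are therefore incoherent.

This suggests eliciting only the spread of the third belief. Its center should be computed, for each reduced form draw, and shown to the researcher as an implication of what she has already said.

\section{Inference for the Causal Effect}\label{sec:beta}

\subsection{The Range of Posterior Means}

Let $W_3(\mu)$ be the length of the range of $\E_P[\beta]$ over $P\in\Pi(\mu)$. Let $W_2(\mu)$ be the same length when only $\mu_1$ and $\mu_2$ are imposed. Write $\mathcal R_\delta$ for the square with half-side $\delta$ centered at $(\theta_1^0,\theta_2^0)$.

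\begin{thm}\label{thm:mean}
Let $b\neq1$, let $\theta^0$ be a curved interior point, and consider coherent belief systems with $\mu_1\otimes\mu_2$ supported in $\mathcal R_\delta$.
\begin{enumerate}
\item[(i)] There is a constant $A$ such that $W_3(\mu)\le A\delta^4$ for all small $\delta$ and all such $\mu$. The same holds with any smooth function of $\theta$ in place of $\beta$.
\item[(ii)] For almost every $\theta^0$ and every $c\in(0,1)$ there is a constant $A$ such that, for small $\delta$,
\[
W_3(\mu)\ge\delta^4/A\qquad\text{and}\qquad \delta^2/A\le W_2(\mu)\le A\delta^2
\]
whenever some $P\in\Pi(\mu)$ is at least $c\delta^{-2}$ times Lebesgue measure on $\mathcal R_{c\delta}$.
\end{enumerate}
\end{thm}

The third marginal thus gains two orders. One comes from its variance, which reveals the covariance of $\kappa$ and $\rx$. The other comes from curvature. On a plane, three marginals determine only three of the four third moments of the joint distribution. On a curved surface the position of the third belief within its window reveals the remaining one.

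\subsection{Features That Are Determined Exactly}

We now allow beliefs of any width. Say that $\mu$ \emph{determines} $k(\beta)$ if $\E_P[k(\beta)]$ is the same for all $P\in\Pi(\mu)$ under which $k(\beta)$ is integrable. Combining the two equations in \eqref{eq:DG} gives
\begin{equation}\label{eq:product}
1-\frac{\beta}{\beta_{IV}}=\frac{\rz}{r_{13}}\left(1-\frac{r_{12}^2}{\kappa}\right)^{1/2}\left(1-\rx^2\right)^{-1/2}.
\end{equation}
Each factor involves a single parameter. This yields the first part of the next result. The second part is a converse.

\begin{thm}\label{thm:class}
\mbox{}
\begin{enumerate}
\item[(i)] For every coherent $\mu$ and $P\in\Pi(\mu)$,
\[
\E_P\log\left|1-\frac{\beta}{\beta_{IV}}\right|=\E_{\mu_3}\log\left|\frac{\rz}{r_{13}}\right|+\frac12\E_{\mu_1}\log\left(1-\frac{r_{12}^2}{\kappa}\right)-\frac12\E_{\mu_2}\log(1-\rx^2),
\]
provided the terms on the right are finite. The probability that $\beta>\beta_{IV}$ is also determined. If $|r_{13}|\le|r_{23}|$, so is the probability that $\beta>0$.
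\item[(ii)] Let $b\neq1$ and let $\mu$ be diffuse on $U$, with $P$ as in the definition. If $k(\beta)$ is $P$-integrable and determined by $\mu$, then almost everywhere on $\beta(U)$,
\[
k(\beta)=c_0+c_1\log|\beta-\beta_{IV}|+c_2\mathbf 1\{\beta>\beta_{IV}\}+c_3\mathbf 1\{\beta>0\}.
\]
\item[(iii)] If $b=1$, then $\log|\beta|$ is also a sum of functions of the separate parameters. Under the remaining conditions of (ii), $k$ agrees almost everywhere on each component of $\beta(U)\setminus\{0,\beta_{IV}\}$ with a linear combination of $1$, $\log|\beta-\beta_{IV}|$ and $\log|\beta|$.
\end{enumerate}
\end{thm}

A researcher who will not specify the dependence among her beliefs can still report the geometric mean of the absolute IV bias. If her beliefs are diffuse, however, the posterior mean of $\beta$ depends on a choice she has not made. So does the probability that $\beta$ exceeds any threshold in $\beta(U)$ other than $0$ and $\beta_{IV}$.

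\section{An Empirical Example}\label{sec:example}

DG's leading example is the study of institutions and development by \citet{AJR}. The OLS and IV estimates are $0.52$ and $0.94$. The OLS and first stage regressions have $R^2$ of $0.54$ and $0.27$, and the first stage slope is negative. We treat these rounded figures as population values. They give $b=0.94\times0.54/0.52\approx0.976$, close to the exceptional value of one, so Proposition~\ref{pro:angle} is very nearly an equation in the marginals.

Suppose that a researcher is uniform on $[0.7,0.9]$ for $\kappa$, on $[0.2,0.4]$ for $\rx$, and on $c\pm0.05$ for $\rz$. Over this rectangle $mt<1$, and $\rz$ ranges from about $-0.60$ to $-0.42$. The interval check therefore accepts any $c$ between about $-0.65$ and $-0.37$.

Over the same rectangle $\alpha$ varies by less than $0.06$ percent. Because $|\rz|<0.61$, equation \eqref{eq:angle} confines all coherent values of $c$ to an interval of length below $0.0004$. Evaluating its one-dimensional integrals places that interval at about $-0.527$. The uniform belief on $[-0.55,-0.45]$ is thus incoherent, although every value it allows is attainable on the rectangle.

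With $c\approx-0.527$, the formula in Theorem~\ref{thm:class} gives a geometric mean of about $0.45$ for $1-\beta/\beta_{IV}$. In this sense, any joint prior with these marginals attributes 45 percent of the IV estimate to bias.

\section{Conclusion and Extensions}\label{sec:conclusion}

Probability judgments about measurement error, endogeneity and instrument invalidity constrain one another much more than their supports do. Once they are coherent, they leave little for a choice of joint prior to decide about the posterior mean, and nothing about the geometric mean of the absolute IV bias.

Several questions remain. Theorem~\ref{thm:window} is asymptotic, concerns uniform beliefs, and does not decide the boundary cases. We do not have a closed form for $J$. It would also be useful to treat a binary treatment, which adds a mis-classification parameter, and several instruments, each of which adds a marginal without adding a dimension.

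\appendix
\numberwithin{equation}{section}
\section{Proofs}

Throughout, $A$ denotes a constant that may change from line to line. The \emph{marginals} $M_ig$ of a function $g$ on $\Theta$ are the images of $g\,d\theta_1d\theta_2$ under $\theta_i$. We identify measures with their densities. A star on a differential operator denotes its formal adjoint. A function is \emph{additive} if it equals $f_1(\theta_1)+f_2(\theta_2)+f_3(\theta_3)$ with smooth $f_i$.

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Put $n=(2-b)/s-(b-1)/s^3$. From \eqref{eq:param},
\[
Z_s=\frac{s(n-t)}{K^{3/2}(1+t^2)^{1/2}},\qquad Z_t=\frac{1-mt}{K^{1/2}(1+t^2)^{3/2}},\qquad 1-mn=\frac{(b-1)^2K^2}{s^4}.
\]
A point is therefore regular when $(n-t)(1-mt)\neq0$. The value of $C$ is unchanged if we replace $(\theta_1,\theta_2)$ by $(s,t)$, and $\partial_s\partial_t\log|Z_s/Z_t|=n'/(n-t)^2+m'/(1-mt)^2$. So a regular point is curved when
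\[
\Delta\equiv n'(1-mt)^2+m'(n-t)^2\neq0.
\]
If $b=1$, then $m=s$ and $n=1/s$. Hence $\Delta=0$, and regularity means $st\neq1$, that is $B\neq0$.

Let $b\neq1$. Then $mn\neq1$ and $(mn)'\neq0$. For fixed $s$, the polynomials $(1-mt)^2$ and $(n-t)^2$ are thus linearly independent and $(m',n')\neq(0,0)$. So $\Delta$ is a non-zero polynomial in $t$, which proves the claim for $\kappa$.

On a level set of $B$ we have $t=(1-B)/s-Bs$, so $1-mt$, $n-t$ and $\Delta$ are rational in $s$. If $B\neq0$, they are asymptotic as $s\to\infty$ to $bBs^2$, $Bs$ and $b(b-1)^2B^2s^2$. If $B=0$, then $1-mt=s(n-t)=(1-b)K/s^2$ and $\Delta=2(b-1)^3K^3/s^8$. In either case each has finitely many zeros.

The claim for $\rx$ holds because $m$ and $n$ are non-constant rational functions. Finally, $Z$ has no critical point since $mn\neq1$. Along the graph $t=1/m(s)$ we have $dZ/ds=Z_s\neq0$. Along $t=n(s)$ we have $dZ/ds=Z_tn'$, which has finitely many zeros. So each level set of $Z$ meets these two graphs finitely often.
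\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:angle}]
Let $\omega=\arctan t+\arctan m\in(-\pi,\pi)$. Since $1+m^2=K\alpha^2$, equation \eqref{eq:param} gives $Z=\alpha\sin\omega$. Also $\cos\omega$ has the sign of $1-mt$. Hence $mt\le1$ implies $\omega=\arcsin(Z/\alpha)$. Now use $\arctan t=\arcsin\rx$ and take expectations. If $b=1$, then $\alpha=1$, $m=s$ and $Z=\rz/r_{13}$.
\end{proof}

Near a regular point define
\[
\Lambda=\frac{F_{12}}{F_1F_2},\qquad \mathcal X=\frac{1}{F_1}\partial_1-\frac1{F_2}\partial_2,\qquad \mathcal M=\frac{1}{F_1F_2}\partial_1\partial_2 .
\]
Then $\mathcal X\theta_3=0$ and $\mathcal X\Lambda=C$. For additive $G$,
\begin{equation}\label{eq:elim}
\mathcal MG=f_3''+\Lambda f_3',\qquad \mathcal{XM}G=Cf_3'.
\end{equation}

\begin{lem}\label{lem:abel}
Near a curved point let $\mathcal L=C^{-1}\mathcal{XM}$, $\mathcal Q_1=\mathcal{XL}$ and $\mathcal Q_2=\mathcal M-\Lambda\mathcal L-F_1^{-1}\partial_1\mathcal L$. A smooth $G$ is locally additive if and only if $\mathcal Q_1G=\mathcal Q_2G=0$. For smooth $\chi$ supported near the point, $\mathcal Q_1^*\chi$ and $\mathcal Q_2^*\chi$ have zero marginals.
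\end{lem}

\begin{proof}
If $G$ is additive then $\mathcal LG=f_3'$, and both equations follow from \eqref{eq:elim}. Conversely, $\mathcal Q_1G=0$ says that locally $\mathcal LG=f_3'(\theta_3)$ for some $f_3$. Then $\mathcal Q_2G=0$ says that $\partial_1\partial_2[G-f_3(\theta_3)]=0$. The last claim follows from $\int G\,\mathcal Q_j^*\chi=\int\chi\,\mathcal Q_jG=0$ for additive $G$.
\end{proof}

\begin{lem}\label{lem:move}
Let $b\neq1$, let $U$ be open in the interior of $\Theta$, and let $x\in\theta_i(U)$. There are a neighborhood $I$ of $x$, a compact $U'\subset U$ and a constant $A$ with the following property. For each bounded $e$ supported in $I$ with $\int e=0$, some $g$ supported in $U'$ has $M_ig=e$, has its other two marginals zero, and satisfies $\|g\|_\infty\le A\|e\|_\infty$.
\end{lem}

\begin{proof}
Let $\{i,j,k\}=\{1,2,3\}$. In a small neighborhood of a regular point, define the \emph{lift} of a narrowly supported function $e$ of $\theta_i$ by
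\[
\hat e=e(\theta_i)\,\chi(\theta_k)\left|\frac{\partial(\theta_i,\theta_k)}{\partial(\theta_1,\theta_2)}\right|,
\]
where $\chi$ is a fixed narrow smooth probability density. Then $M_i\hat e=e$ and $M_k\hat e=\chi\int e$. In the coordinates $(\theta_i,\theta_j)$, the marginal $M_j\hat e$ is the integral of $e$ against a smooth kernel. It is therefore smooth and narrowly supported, with $C^2$ norm at most $A\|e\|_\infty$.

Suppose $i=1$. By Lemma~\ref{lem:geometry} we can work at a curved point of $U$ with $\theta_1=x$. Take $k=2$, so that $\hat e$ has marginals $(e,0,e_3)$ with $\int e_3=0$. Let $H$ be the compactly supported primitive of $e_3$, and $\hat H$ its lift as a function of $\theta_3$. For additive $G$,
\[
\int G\,\mathcal L^*\hat H=\int f_3'H=-\int f_3e_3 .
\]
Hence $g=\hat e+\mathcal L^*\hat H$ has marginals $(e,0,0)$. The norm bound holds because $\mathcal L$ has order three.

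If $i\ne1$, work at a regular point of $U$ with $\theta_i=x$, which exists by Lemma~\ref{lem:geometry}. Take $j=1$, and remove $M_1\hat e$ using the case just proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
Cover $I_i$ by a finite chain of overlapping neighborhoods from Lemma~\ref{lem:move}. Split $e_i$ into pieces supported in them, and pass the integral of each piece to the next using a fixed density in the overlap. This writes $e_i$ as a sum of pieces with integral zero and norm at most $A\epsilon$. Applying the lemma to each piece gives a function $g$ with marginals $(e_1,e_2,e_3)$, supported in a fixed compact subset of $U$, with $|g|\le A\epsilon$. For small $\epsilon$, $P+g$ is a probability measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Use the coordinates $x_i=F_i(\theta^0)(\theta_i-\theta_i^0)/\delta$ for $i=1,2$, and put
\[
x_3=(F-\theta_3^0)/\delta-\delta\nu_0-\delta^2\nu,\qquad \Psi=x_1x_2(x_1-x_2).
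\]
Coherence means that some law for $(x_1,x_2)$ gives $x_i\sim\mathcal U_i$ for all three $i$. In this proof, marginals refer to the $x_i$. Let $\Gamma$ be the set of laws in the definition of $J$. It is invariant under $x\mapsto-x$, so $|\int\Psi\,d\gamma|\le J$ for $\gamma\in\Gamma$.

\emph{Step 1: an expansion.} Write $\tilde x_i=\delta x_i$, and let $\Lambda_0,\Lambda_1,\Lambda_2$ be the value of $\Lambda$ and its derivatives in $\tilde x_1,\tilde x_2$ at $\theta^0$. Then $C=\Lambda_1-\Lambda_2$. Define an increasing function $\phi$ by $\phi(0)=0$, $\phi'(0)=1$ and $\phi''(x)/\phi'(x)=-\Lambda_0-\frac12(\Lambda_1+\Lambda_2)x$. By \eqref{eq:elim},
\[
\frac{\partial^2\phi(F-\theta_3^0)}{\partial\tilde x_1\partial\tilde x_2}=\tfrac12C(\tilde x_1-\tilde x_2)+O(|\tilde x|^2).
\]
Integrating twice, for bounded $(x_1,x_2)$,
\begin{equation}\label{eq:normal}
\phi(F-\theta_3^0)=\phi_1(\delta x_1)+\phi_2(\delta x_2)+\tfrac14C\delta^3\Psi+O(\delta^4),
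\end{equation}
where $\phi_i$ is the restriction of the left side to the $i$th axis. Thus $\phi_i(0)=0$ and $\phi_i''(0)=F_{ii}/F_i^2-\Lambda_0$.

Let $d=\delta^2\nu_0+\delta^3\nu$ and suppose that $d=O(\delta^2)$. By the symmetry of the $\mathcal U_i$,
\[
\int\phi(\delta x+d)\,d\mathcal U_3=d-\frac{\Lambda_0\delta^2\ell_3^2}{6}+O(\delta^4),\qquad \int\phi_i(\delta x)\,d\mathcal U_i=\frac{\phi_i''(0)\delta^2\ell_i^2}{6}+O(\delta^4).
\]
Suppose $P$ has marginals $(\mathcal U_1,\mathcal U_2,\mathcal U_3+\sigma)$ for a signed measure $\sigma$. Taking expectations in \eqref{eq:normal}, the terms of order $\delta^2$ cancel by the choice of $\nu_0$, leaving
\begin{equation}\label{eq:key}
\int\phi(\delta x+d)\,d\sigma(x)=\delta^3\left(\tfrac14C\,\E_P\Psi-\nu\right)+O(\delta^4).
\end{equation}

\emph{Step 2: necessity.} If the beliefs are coherent then $d=\E[F-\theta_3^0]=O(\delta^2)$, so $x_3=x_1+x_2+O(\delta)$. Along any sequence $\delta\to0$ of coherent beliefs, the joint laws therefore have a weak limit point, and every such point lies in $\Gamma$. The triangle inequality for standard deviations gives (i). Equation \eqref{eq:key} with $\sigma=0$ gives the second inclusion in (ii).

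\emph{Step 3: $J>0$.} From now on the triangle inequalities are strict. Choose linearly independent $\mathbf v_1,\mathbf v_2\in\mathbb R^3$ such that they and $\mathbf v_3=\mathbf v_1+\mathbf v_2$ have lengths $\ell_1,\ell_2,\ell_3$. If $S$ is uniform on the unit sphere, then $\mathbf v_i'S\sim\mathcal U_i$ by Archimedes' theorem. So the law $\gamma_0$ of $(\mathbf v_1'S,\mathbf v_2'S)$ lies in $\Gamma$. Its density is bounded below on the ellipse $\mathcal E$ that is the image of the unit ball.

For a smooth bump $\chi\ge0$ inside $\mathcal E$, the function $g=\partial_{x_1}\partial_{x_2}(\partial_{x_1}-\partial_{x_2})\chi$ has zero images under $x_1$, $x_2$ and $x_1+x_2$, while $\int\Psi g=-4\int\chi\neq0$. Small multiples of $g$ can be added to $\gamma_0$, so $J>0$.

\emph{Step 4: correcting small errors in the marginals.} Restrict $\nu$ to a bounded set. Then $x_3\to x_1+x_2$ in $C^1$ on bounded sets, uniformly in $\nu$, and all estimates below are uniform in $\nu$. Choose $a<a'<1$ such that $\ell_i<a(\ell_j+\ell_k)$ whenever $\{i,j,k\}=\{1,2,3\}$. Let $I_i=[-a\ell_i,a\ell_i]$, let $\omega(x)=x\mathbf 1\{x\in I_3\}$, and let
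\[
D_\delta=\{(x_1,x_2)\in a'\mathcal E:\ x_i\in I_i\text{ for }i=1,2,3\},
\]
with $x_3=x_1+x_2$ when $\delta=0$. We claim the following for small $\delta$. For any $e_i\in L^\infty(I_i)$ with equal integrals, there are a real $c$ and a function $g$ on $D_\delta$ with marginals $(e_1,e_2,e_3-c\omega)$ and $\|g\|_\infty\le A\max_i\|e_i\|_\infty$.

Let $\mathcal T_\delta$ be the operator on $\prod_iL^\infty(I_i)$ that sends $(f_1,f_2,f_3)$ to the marginals of $\mathbf 1_{D_\delta}\sum_if_i(x_i)$. The sections $\{x_i=x\}$ of the compact convex planar set $D_0$ are segments whose endpoints vary continuously with $x\in I_i$. They have positive length, because the image of $x\mathbf v_i/\ell_i^2$ lies in the interior of $a'\mathcal E$ and satisfies the other two interval constraints strictly. The diagonal blocks of $\mathcal T_0$ are therefore invertible multiplication operators, and the other blocks are compact by the Arzel\`a--Ascoli theorem. So $\mathcal T_0$ is Fredholm of index zero.

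If $\mathcal T_0f=0$, then $\int_{D_0}(\sum f_i)^2=0$. Differentiating $\sum f_i=0$ in the sense of distributions shows that each $f_i$ is affine, so the kernel has dimension three. The range thus has codimension three. It must then consist of all triples with equal integrals and $\int xe_1+\int xe_2=\int xe_3$. Since $\int\omega=0$ and $\int x\omega\neq0$, the map $(f,c)\mapsto\mathcal T_0f+(0,0,c\omega)$ is onto the triples with equal integrals.

Each $\mathcal T_\delta$ maps into that space, and $\mathcal T_\delta\to\mathcal T_0$ in operator norm. Indeed, in the coordinates $(x_i,x_j)$ the Jacobians converge uniformly. The sections of $D_\delta$ and $D_0$ at $x_i=x$ differ only within $o(1)$ of the boundary of the ellipse or of finitely many transversal lines, hence on a set whose length tends to zero uniformly in $x$. Surjectivity, with a bound on preimages, is stable under small perturbations in norm. This proves the claim.

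\emph{Step 5: sufficiency.} Let $|\nu|\le\bar\nu<|C|J/4$. Mixing a maximizer or its reflection with $\gamma_0$, choose $\gamma\in\Gamma$ that exceeds a positive multiple of $\gamma_0$ and has $\frac14C\int\Psi\,d\gamma>\bar\nu$. For small $\tau>0$ let $\gamma^\tau$ be the law of $(1-\tau)X+\tau X'$. Here $X\sim\gamma$, and $X'$ is independent of $X$ with a smooth density compactly supported in the interior of $\mathcal E$.

The density of $\gamma^\tau$ is smooth and has compact support in $\{|x_1|<\ell_1,|x_2|<\ell_2,|x_1+x_2|<\ell_3\}$. It is bounded below on $a'\mathcal E$, uniformly in small $\tau$. At $\delta=0$ its marginals $\gamma_i^\tau$ are at most $\mathcal U_i/(1-\tau)$, and the density of $\gamma^\tau_3$ converges uniformly as $\delta\to0$. So for fixed $\tau$ and small $\delta$, the measures $\mathcal U_i-(1-2\tau)\gamma^\tau_i$ are non-negative with mass $2\tau$.

Lift the $i$th of these measures to the plane by spreading its mass at $x$ uniformly along the arc $\{x_i=x,\ x_j\in I_j,\ x_k\in I_k\}$. These arcs have lengths bounded below because $|x|\le\ell_i<a(\ell_j+\ell_k)$. The other two marginals of the lift are thus supported in $I_j$ and $I_k$, with densities at most $A\tau$. Adding the three lifts to $(1-2\tau)\gamma^\tau$ gives a measure with marginals $\mathcal U_i+e_i$, where $e_i\in L^\infty(I_i)$, $\|e_i\|_\infty\le A\tau$ and $\int e_i=4\tau$.

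Subtract the function $g$ from Step 4. For small $\tau$ the result is a probability measure $P^+$ with marginals $(\mathcal U_1,\mathcal U_2,\mathcal U_3+c^+\omega)$ and $\E_{P^+}\Psi=\int\Psi\,d\gamma+O(\tau)$. Because $\phi$ is increasing, $\int\phi(\delta x+d)\omega(x)\,dx>0$. Taking first $\tau$ and then $\delta$ small, \eqref{eq:key} gives $c^+>0$. The reflection of $\gamma$ similarly gives $P^-$ with $c^-<0$. A suitable mixture of $P^+$ and $P^-$ has marginals $(\mathcal U_1,\mathcal U_2,\mathcal U_3)$.
\end{proof}

The next lemma is used in both remaining proofs.

\begin{lem}\label{lem:rank}
Let $b\neq1$. If $k(B)$ is additive near a point with $t\neq0$ and $B\notin\{0,b\}$, then $k(B)=c_0+c_1\log|B-b|$ near that point.
\end{lem}

\begin{proof}
Use the coordinates $(K,B)$ and put
\[
p=\log(1+t^2)=\log\frac{KV}{K-1},\quad q=-\log Z^2=\log\frac{V}{(B-b)^2},\quad \lambda=1+\frac1{t^2}=\frac{KV}{(KB-1)^2}.
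\]
Near the point, $k(B)=f(K)+G(p)+H(q)$. We have $p_{KB}=q_{KB}=2B(1-B)/V^2$ and
\begin{align*}
p_K&=\frac{(KB-1)(KB+1-2B)}{VK(K-1)}, & p_B&=\frac{2(KB-1)}{V},\\
q_K&=\frac{B^2}{V}, & q_B&=\frac{2(B+b-1-bKB)}{V(B-b)}.
\end{align*}
Write $a_0(\lambda)=t^2G''(p)$, $a_1(\lambda)=G'(p)$ and $R=1+(1-2B)/(KB)$. Apply $\partial_K\partial_B$ and multiply by $V^2/(2B)$. Using $t^2=(KB-1)^2/(K-1)$ and $KB^2=e^q(B-b)^2-1+2B$, we obtain
\begin{equation}\label{eq:N}
N\equiv a_0(\lambda)R+a_1(\lambda)(1-B)=H''(q)\big[1-B+be^q(B-b)\big]-H'(q)(1-B).
\end{equation}
For fixed $q$ the right side is affine in $B$. Hence $\mathcal D^2N=0$ near the point, where
\[
\mathcal D=\partial_B-\frac{2(B+b-1-bKB)}{B^2(B-b)}\,\partial_K
\]
is differentiation in $B$ at fixed $q$.

Now $\mathcal D^2N$ is a combination of $a_0$, $a_1$ and their derivatives at $\lambda$, with coefficients rational in $(K,B)$. Fix $t$. On the curve $(K,B)=(1+s^2,(1-st)/(1+s^2))$, with $s$ any non-zero real number, $\lambda$ is constant. So $\mathcal D^2N$ is a rational function of $s$ there. It vanishes on an interval, and therefore identically.

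Let $s\to1/t$, so that $(K,B)\to(\lambda,0)$. Near this limit $BN$ is smooth, and it equals $a_0(K)/K$ at $B=0$. Likewise $B^2\mathcal D$ is smooth, and it equals $2(1-1/b)\partial_K$ at $B=0$. Thus
\[
0=\lim B^5\mathcal D^2N=4(1-1/b)^2\,\big[a_0(\lambda)/\lambda\big]''.
\]
This holds for an interval of $\lambda$, so $a_0=d_1\lambda+d_2\lambda^2$. Since $dp/d\lambda=-1/[\lambda(\lambda-1)]$, we have $a_1'=-a_0/\lambda$, and so $a_1=d_0-d_1\lambda-d_2\lambda^2/2$. Therefore
\[
N=d_0(1-B)+d_1\lambda\big[R-(1-B)\big]+d_2\lambda^2\big[R-\tfrac12(1-B)\big].
\]

This is a rational function, so $\mathcal D^2N=0$ identically. On the curve $KB=1$ we have $\mathcal D(KB-1)=(2-b-B)/[B(B-b)]$, which is not identically zero. A pole of $N$ along this curve would thus produce a pole of $\mathcal D^2N$. But $\lambda$ has a pole along the curve, and $R=2(1-B)$ on it. It follows that $d_2=0$, and then that $d_1=0$.

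Equation \eqref{eq:N} now reads $(d_0+H'-H'')(1-B)=be^qH''(B-b)$. Since $(q,B)$ are local coordinates and $b\notin\{0,1\}$, this gives $H''=0$ and $H'=-d_0=-G'$. Finally, $p-q=2\log|B-b|+\log[K/(K-1)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
(i) For smooth $G$ and a cubic polynomial $f_3$, let $N=\mathcal MG-f_3''-\Lambda f_3'$. Because $C\neq0$, the equations $\mathcal XN=0$, $N=0$ and $\partial_1N=0$ at $\theta^0$ can be solved in turn for $f_3'$, $f_3''$ and $f_3'''$ at $\theta_3^0$. With this choice $\partial_1\partial_2[G-f_3(\theta_3)]=F_1F_2N=O(\delta^2)$ on $\mathcal R_\delta$. Integrating twice, $G$ differs from an additive function by $O(\delta^4)$ on $\mathcal R_\delta$. The expectation of an additive function depends only on $\mu$.

(ii) By Lemma~\ref{lem:rank}, $\beta$ is not additive on any open set. By Lemma~\ref{lem:abel}, the real analytic functions $\mathcal Q_1\beta$ and $\mathcal Q_2\beta$ therefore vanish together only on a null set. Also $B_{st}=(s^2-1)/K^2$ vanishes only on a null set. Take $\theta^0$ outside these sets, with $\mathcal Q_j\beta(\theta^0)\neq0$.

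Let $\chi_\delta\geq0$ be a fixed smooth bump rescaled to have support in $\mathcal R_{c\delta}$ and height one. Since $\mathcal Q_j$ has order four, $g=\delta^2\mathcal Q_j^*\chi_\delta$ satisfies $|g|\le A\delta^{-2}$. It has zero marginals, so adding a fixed small multiple of $g$ to $P$ gives another member of $\Pi(\mu)$. Moreover $|\int\beta g|=\delta^2|\int\chi_\delta\mathcal Q_j\beta|\ge\delta^4/A$. The same argument with $g=\partial_1\partial_2\chi_\delta$ gives $W_2\ge\delta^2/A$. The upper bound on $W_2$ holds because $\beta=f_1(\theta_1)+f_2(\theta_2)+O(\delta^2)$ on $\mathcal R_\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
(i) The first two claims follow from \eqref{eq:product}. For the third, \eqref{eq:param} gives $\sqrt V(b-Z)=B+b(\sqrt V-1)$. If $B\neq0$, then $K>1$ implies $(1-\sqrt K|B|)^2<V<(1+\sqrt K|B|)^2$, so $|\sqrt V-1|<\sqrt K|B|$. Since $|b|\sqrt K\le|r_{13}/r_{23}|\le1$, the sign of $B$ is that of $b-Z$, a function of $\rz$. This remains true when $B=0$.

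(ii) Regard $k$ as a function of $B$. It is locally integrable on $B(U)$. If $g$ is bounded, compactly supported in $U$, and has zero marginals, then $P+\epsilon g\in\Pi(\mu)$ for small $\epsilon$. Hence
\begin{equation}\label{eq:orth}
\int k(B)\,g=0.
\end{equation}

Fix $B_0\in B(U)\setminus\{0,b\}$. By Lemma~\ref{lem:geometry} there is a curved point of $U$ with $B=B_0$, $t\neq0$ and $KB+1-2B\neq0$. The formulas for $p_K$ and $q_K$ show that $dB$ is not proportional to any $d\theta_i$ there. By \eqref{eq:orth} and Lemma~\ref{lem:abel}, $\mathcal Q_1k(B)=\mathcal Q_2k(B)=0$ near the point, in the sense of distributions.

In the coordinates $(K,B)$, the first equation is linear in $k$ and its first four derivatives, with smooth coefficients. The leading coefficient is a non-zero multiple of $(\mathcal XB)^2\,\partial_1B\,\partial_2B\neq0$. Integrating against a narrow bump in $K$ gives a non-singular linear ordinary differential equation for $k$. So $k$ agrees almost everywhere with a smooth function near $B_0$, and Lemmas~\ref{lem:abel} and~\ref{lem:rank} apply. We conclude that $k=c_0+c_1\log|B-b|$ on each component of $B(U)\setminus\{0,b\}$.

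It remains to show that adjacent components have the same coefficient $c_1$. Take a point of $U$ at which $B$ equals their common endpoint, and a small disc around it in the coordinates $(K,B)$. Apply Lemma~\ref{lem:move} with $i=1$ to the two open half-discs on either side of that value of $B$. For every bounded, narrowly supported $e$ with integral zero, we obtain $g^+$ and $g^-$ on opposite sides, each with marginals $(e,0,0)$. By \eqref{eq:orth} and \eqref{eq:product},
\[
0=\int k(B)(g^+-g^-)=\tfrac12(c_1^+-c_1^-)\int\log(1-r_{12}^2/\kappa)\,e(\kappa)\,d\kappa .
\]
The logarithm is not locally constant, so $c_1^+=c_1^-$.

(iii) If $b=1$, then \eqref{eq:param} gives $B^2=(1-Z^2)(1+t^2)/K$, which proves the first claim. Since $C=0$, the operator $\mathcal{XM}$ annihilates additive functions by \eqref{eq:elim}. Argue as in (ii) at a regular point, with $\mathcal{XM}$ in place of $\mathcal Q_1$. Near each $B_0\in B(U)\setminus\{0,1\}$, $k$ satisfies a non-singular linear equation of order three. The functions $1$, $\log|B|$ and $\log|B-1|$ are locally additive, so they satisfy the same equation. Being linearly independent, they span its solutions.
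\end{proof}

\end{document}
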